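\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}[section]
\def\tB{\mathcal B}\def\tY{\mathcal Y}\def\tZ{\mathcal Z}\def\tT{\mathcal T}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Schur}{Schur}\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\cond}{cond}\DeclareMathOperator{\Unfold}{Unfold}
\DeclareMathOperator{\MI}{MI}

\title{Supervised tensor decomposition with unknown Kronecker covariance:\\ the price of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Supervised tensor decomposition relates one data tensor to features on its modes. Hu, Lee and Wang analyze it under independent noise, and they suggest that fitting a Kronecker covariance along with the mean would improve efficiency. We determine how large this improvement can be. We consider a Gaussian order-$K$ tensor with dimension $d$ and $p\le d/2$ features on each mode, and with unknown covariance factors of condition number at most $\kappa$. Errors are measured in Kullback--Leibler loss and compared with those of an oracle who knows the covariance. Ignoring the correlation costs a factor of order $\kappa^K$. Our main result is that for $K=2$ and $d\ge C\kappa p\log^2(e\kappa)$, the best possible factor is of order exactly $\kappa$, the square root of the cost of ignoring the correlation. The lower bound hides a signal by passing it through a geometric sequence of low-variance directions. A closed-form estimator that takes $\kappa$ as input attains the bound. For $K=2$ with no bound on $\kappa$, a Schur complement is exactly minimax, and low rank is of no help. In contrast, for $K\ge3$ and large $d$, the oracle rate is attainable with no assumption on the covariance factors.
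\end{abstract}

\noindent{\it Keywords:} Supervised dimension reduction, Kronecker covariance, Growth curve model, Minimax lower bound, Covariance adjustment

\section{Introduction}
Multiway data with side information are rarely independent along their modes. In spatio-temporal studies, measurements at nearby sites or times share unmeasured influences. In dyadic data, flows that involve the same sender or receiver move together. Such studies often yield a single array, so the dependence must be learned from the same observation as the feature effects.

Hu, Lee and Wang (2019) model the mean of an order-$K$ tensor by a low-rank coefficient tensor multiplied by a feature matrix on each mode. Their error bounds assume independent entries. In their discussion they propose a Gaussian extension with covariance $\Phi_1\otimes\cdots\otimes\Phi_K$. They anticipate a gain from estimating mean and covariance jointly, and they recommend regularizing the covariance because of its many parameters. This raises a quantitative question: how much of the gain available to an oracle can be realized from one tensor?

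The answer is most delicate for $K=2$. Suppose each $\Phi_k$ has condition number at most $\kappa$. The estimator of Hu et al.\ can be worse than the oracle by a factor of order $\kappa^2$. One matrix has fewer entries than the covariance has parameters, so one might expect that nothing better is possible. One might instead expect the loss to vanish as $d\to\infty$, since the mean has few parameters. Both expectations are wrong. For $d\ge C\kappa p\log^2(e\kappa)$, the optimal factor is of order $\kappa$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Two further results mark the boundaries of this phenomenon. Theorem~\ref{thm:schur} solves the matrix problem exactly when $\kappa$ is unrestricted. Theorem~\ref{thm:tensor} shows that the factor is bounded for $K\ge3$, $p\le d/2$ and large $d$.

Three lines of earlier work are relevant. The first is the theory of growth curves (Potthoff and Roy, 1964). Khatri (1966) and Rao (1967) improve on least squares by regressing on components of the data that have mean zero, and our estimators use this covariance adjustment. That theory assumes independent replicates along one mode, as does the envelope method of Li and Zhang (2017). The worst-case inefficiency of least squares is classical (Bloomfield and Watson, 1975).

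The second line studies a single matrix with correlated rows and columns (Efron, 2009; Allen and Tibshirani, 2012; Zhou, 2014). The closest work is Hornstein et al.\ (2019), who analyze generalized least squares with an estimated covariance when the precision matrices are sparse. Optimal low-rank denoising has been studied when the covariances are known (Zhang and Mondelli, 2024) or pure-noise samples are available (Gavish et al., 2022). We assume neither sparsity nor extra data. We know of no earlier bound, upper or lower, that falls strictly between the oracle rate and the least squares rate in this setting.

The third line concerns covariance estimation in the mean-zero tensor normal model. Derksen et al.\ (2022) determine when the maximum likelihood estimate (MLE) exists and is unique. Franks et al.\ (2021) and He and Cheng (2026) bound its error without conditioning assumptions. Theorem~\ref{thm:tensor} carries this type of guarantee over to the supervised mean.

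Section~\ref{sec:pre} fixes notation and Section~\ref{sec:model} gives the model. Section~\ref{sec:est} contains the estimators and the main results, which Section~\ref{sec:conn} compares with existing methods. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:pre}
We write $\tT\times\{A_k\}$ for the tensor $\tT$ multiplied by $A_k$ on every mode $k\in[K]$, and $\Unfold_k(\tT)$ for its mode-$k$ unfolding. A tensor has rank at most $r$ if all its unfoldings do. For matrices, $\|\cdot\|$ is the operator norm, $\cond(\cdot)$ the condition number, and $\preceq$ the semidefinite order. The set of $d\times m$ matrices with orthonormal columns is $\mathbb O(d,m)$. A standard Gaussian array has i.i.d.\ $N(0,1)$ entries. Mutual information is denoted by $\MI$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $K$.

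Let $\|\tT\|_{(2r)}$ be the supremum of $\langle\tT,\tT'\rangle$ over all $\tT'$ of rank at most $2r$ with $\|\tT'\|_F\le1$. Then $\|\tT\times_kA\|_{(2r)}\le\|A\|\,\|\tT\|_{(2r)}$. We use two standard bounds, each valid with probability at least $1-2e^{-t}$. If $G\in\R^{n\times m}$ is standard Gaussian and $M\succeq0$ is fixed, then
\begin{equation}\label{eq:G1}
\|G^TMG-\tr(M)I\|\lesssim\|M\|_F\sqrt{m+t}+\|M\|(m+t).
\end{equation}
This is the Hanson--Wright inequality (Rudelson and Vershynin, 2013) combined with a net. If $\tZ$ is a standard Gaussian order-$K$ tensor with all dimensions at most $n$, then
\begin{equation}\label{eq:G2}
\|\tZ\|_{(2r)}^2\lesssim r^K+nr+t.
\end{equation}
This follows from Han et al.\ (2022, Lemma E.5) and Gaussian concentration.

\section{Motivation and model}\label{sec:model}
\subsection{General framework}
Let $K\ge2$ and $1\le r\le p\le d$. We observe feature matrices $X_k\in\R^{d\times p}$ of full column rank, and one tensor
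\begin{equation}\label{eq:model}
\tY=\tB\times\{X_k\}+\tZ\times\{\Phi_k^{1/2}\}\in\R^{d\times\cdots\times d}.
\end{equation}
Here $\tZ$ is standard Gaussian, and $\tB$ and the positive definite matrices $\Phi_k$ are unknown. Put $\Omega_k=\Phi_k^{-1}$ and $J_k=X_k^T\Omega_kX_k$. The loss is
\[
\Loss(\hat\tB)=\big\|(\hat\tB-\tB)\times\{J_k^{1/2}\}\big\|_F^2 .
\]
This is twice the Kullback--Leibler divergence between the laws of $\tY$ under $\hat\tB$ and $\tB$, at the true covariance. Under independent noise with variance $\phi$ and the scaled fixed design of Hu et al., it is of order $d^K\|\hat\tB-\tB\|_F^2/\phi$. Their Theorem 4.1 then reads $\Loss\lesssim r^K+pr$.

Let $\mathcal P(r,\kappa)$ be the set of parameters for which $\tB$ has rank at most $r$ and $\cond(\Phi_k)\le\kappa$ for all $k$. The minimax rate is
\[
\mathcal R_K(\kappa)=\inf\Big\{t:\ \text{some estimator has }\sup_{\mathcal P(r,\kappa)}\P\{\Loss(\hat\tB)>t\}\le\tfrac12\Big\}.
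\]
Estimators may be randomized and may depend on $r$ and $\kappa$.

The problem is unchanged if we replace $X_k$ by $O_kX_kR_k$ with $O_k$ orthogonal and $R_k$ invertible. We therefore assume $X_k\in\mathbb O(d,p)$ throughout, and our results hold for every design of full column rank. In \emph{canonical coordinates}, $X_k$ consists of the last $p$ coordinate vectors. We call the first $q=d-p$ coordinates \emph{residual}. For $K=2$ we write the model as $Y=X_1BX_2^T+E$.

\subsection{Two examples}
\begin{example}[Dyadic flows]
Let $Y$ record real-valued directed flows among $d$ nodes, and let $X_1=X_2$ hold the node attributes. Then $B$ describes interactions between sender and receiver attributes. The matrices $\Phi_1$ and $\Phi_2$ describe unmeasured similarity among senders and among receivers.
\end{example}
\begin{example}[Spatio-temporal growth]
Let $\tY$ be indexed by site, depth and time, with group indicators and polynomial trends as features. Correlation may be present on all three modes.
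\end{example}

\section{Estimation}\label{sec:est}
\subsection{Covariance-adjusted estimators}
For a matrix, full covariance adjustment regresses on all $d-p$ residual columns. This requires inverting a square random matrix, which is unstable. We instead leave out about $d/\kappa$ random residual directions. The null space that this creates also yields an estimate of $J_k$ up to scale, which is needed for the rank reduction.

\begin{alg}[Partial adjustment, $K=2$]\label{alg:mat}
Let $m=\lfloor c_0d/\kappa\rfloor$, where $c_0>0$ is a small absolute constant.
\begin{enumerate}
\item For $k=1,2$, draw $V_k\in\mathbb O(d,d-m)$ spanning a uniformly random subspace of $\Span(X_k)^\perp$.
\item Let $P_1$ and $P_2$ be the orthogonal projectors onto $\Span(YV_2)^\perp$ and $\Span(Y^TV_1)^\perp$.
\item Set $\hat J_k=X_k^TP_kX_k$ and $\tilde B=\hat J_1^{-1}X_1^TP_1YX_2$.
\item Output $\hat B=\hat J_1^{-1/2}\,[\hat J_1^{1/2}\tilde B\hat J_2^{1/2}]_r\,\hat J_2^{-1/2}$, where $[\cdot]_r$ is the rank-$r$ truncated SVD.
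\end{enumerate}
\end{alg}

For $K\ge3$ we work in canonical coordinates. For $S\subseteq[K]$, let $\tY_S$ be the block of $\tY$ with feature coordinates on the modes in $S$ and residual coordinates on the others.

\begin{alg}[Full adjustment, $K\ge3$]\label{alg:ten}\leavevmode
\begin{enumerate}
\item Let $\hat\Omega_1\otimes\cdots\otimes\hat\Omega_K$ be the MLE of the precision matrix of the mean-zero block $\tY_\emptyset$.
\item Put $W_k=\bigotimes_{j\ne k}\hat\Omega_j$, $N_k=\Unfold_k(\tY_\emptyset)$ and $F_k=\Unfold_k(\tY_{\{k\}})$. Set
\[
\hat\Gamma_k=F_kW_kN_k^T(N_kW_kN_k^T)^{-1},\qquad
\hat J_k^{-1}=(F_k-\hat\Gamma_kN_k)W_k(F_k-\hat\Gamma_kN_k)^T .
\]
\item Set $\tilde\tB=\tY\times\{[-\hat\Gamma_k,\ I_p]\}$. Output a minimizer $\hat\tB$ of $\|(\tilde\tB-\tB')\times\{\hat J_k^{1/2}\}\|_F$ over all $\tB'$ of rank at most $r$.
\end{enumerate}
\end{alg}

\subsection{Statistical accuracy}
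We begin with two benchmarks, which follow from standard arguments.

\begin{prop}[Benchmarks]\label{prop:bench}\leavevmode
\begin{enumerate}
\item[(a)] If the $\Phi_k$ are known, the minimax rate is of order $r^K+pr$.
\item[(b)] Let $p\le d/2$. Among estimators that depend on $\tY$ only through $\tY\times\{X_k^T\}$, the minimax rate over $\mathcal P(r,\kappa)$ is of order $\kappa^K(r^K+pr)$. This class contains rank-constrained least squares, the Gaussian estimator of Hu et al., which attains that rate.
\end{enumerate}
\end{prop}

\subsubsection{Matrices with bounded condition number}
\begin{thm}[Lower bound]\label{thm:lower}
Let $K=2$, $\kappa\ge1$ and $d\ge4\kappa p\log^2(e\kappa)$. There is an absolute constant $c>0$ such that every estimator satisfies
\[
\sup_{\mathcal P(r,\kappa)}\P\{\Loss(\hat B)\ge c\,\kappa pr\}\ge\tfrac34 .
\]
\end{thm}

\begin{thm}[Matching upper bound]\label{thm:upper}
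Let $K=2$ and $d\ge C\kappa p$, where $C$ is a large absolute constant. For every parameter in $\mathcal P(r,\kappa)$, Algorithm~\ref{alg:mat} satisfies $\Loss(\hat B)\lesssim\kappa pr$ with probability at least $1-e^{-p}$. Consequently,
\[
\mathcal R_2(\kappa)\asymp\kappa pr\qquad\text{whenever } d\ge C\kappa p\log^2(e\kappa).
\]
\end{thm}

The covariances in the lower bound are simple. Each $\Phi_k$ differs from the identity by a matrix of rank at most $p\log_{16}\kappa$. Its eigenvalues and the matrix $J_k$ may be disclosed to the estimator, and only its eigenvectors are unknown. Moreover $J_k$ is a multiple of the identity. Hence the factor $\kappa$ is also lost, relative to the oracle, in ordinary squared Frobenius error.

The mechanism is as follows. A random low-variance direction in a square Gaussian matrix is hard to find, as is known from negatively spiked Wishart models (Perry et al., 2018). We show that the matrix carries only bounded Fisher information about a mean shift along such a direction, even when the variance there is as small as $1/\kappa$. A feature direction is known and cannot itself be hidden. We therefore write it as a combination of eigenvectors whose variances grow geometrically from about $1/\kappa$ to $1$. A suitable difference of two consecutive eigenvectors is orthogonal to the features, so it can be hidden. A signal can then be moved, alternately on rows and columns, from the least noisy level to the most noisy one.

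\subsubsection{Matrices with arbitrary covariance}
In canonical coordinates, index the residual block by $0$ and the feature block by $1$. Define
\[
\Schur(Y)=Y_{11}-Y_{10}Y_{00}^{-1}Y_{01},
\]
with $\Schur(Y)=Y$ when $p=d$.

\begin{thm}[Exact minimax risk]\label{thm:schur}
Let $K=2$ and $1\le r\le p\le d$. Let $\ell:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded. Then
\[
\inf_{\hat B}\sup_{\mathcal P(r,\infty)}\E\,\ell(\Loss(\hat B))=\E\,\ell(\|\Schur(Z)\|_F^2),
\]
where $Z$ is a standard Gaussian $d\times d$ matrix. The estimator $\Schur(Y)$ attains this value. For $\ell(t)=t^{1/4}$, the value is of order $\{p^2(d-p+1)\}^{1/4}$. For $\ell(t)=t$, it is infinite if $p<d$ and equals $d^2$ if $p=d$.
\end{thm}

The value does not depend on $r$, so knowing that $B$ has rank one does not reduce the minimax risk at all. For bounded $p$, the three theorems cover every $\kappa\ge1$ and $d\ge2$. By monotonicity in $\kappa$ and Markov's inequality, with constants depending on $p$,
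\[
\min\{\kappa,\ d/\log^2d\}\lesssim\mathcal R_2(\kappa)\lesssim\min\{\kappa,\ d\}.
\]

\subsubsection{Higher-order tensors}
\begin{thm}[Oracle rate]\label{thm:tensor}
Let $K\ge3$, $p\le d/2$ and $d\ge d_0(K)$. For every parameter in $\mathcal P(r,\infty)$, Algorithm~\ref{alg:ten} satisfies $\Loss(\hat\tB)\lesssim r^K+pr$ with probability at least $1-e^{-p}$. Hence $\mathcal R_K(\kappa)\asymp r^K+pr$ uniformly over $\kappa\in[1,\infty]$.
\end{thm}

\section{Connection to other methods}\label{sec:conn}
The table gives worst-case rates over $\mathcal P(r,\kappa)$. Every entry is sharp up to constants.

\begin{center}
\begin{tabular}{l|cc}
 & $K=2$, $d\ge C\kappa p\log^2(e\kappa)$ & $K\ge3$, $p\le d/2$, $d\ge d_0(K)$\\\hline
Least squares (Hu et al.) & $\kappa^2pr$ & $\kappa^K(r^K+pr)$\\
Best possible, covariance unknown & $\kappa pr$ & $r^K+pr$\\
Best possible, covariance known & $pr$ & $r^K+pr$
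\end{tabular}
\end{center}

In the dyadic example, no joint fit of mean and covariance reaches the oracle rate over $\mathcal P(r,\kappa)$ when $\kappa$ is large. Some further assumption is needed, such as the sparsity used by Hornstein et al.\ (2019). Assuming that $\Phi_k$ is a low-rank perturbation of the identity is not enough. In the balanced spatio-temporal example, the covariance needs no regularization.

\section{Proofs}\label{sec:proof}
We first state three lemmas, whose proofs are in Section~\ref{sec:aux}. The first is a version in probability of the van Trees inequality (Gill and Levit, 1995). The second is the key step of the lower bound.

\begin{lem}[Location bound]\label{lem:vt}
Let $Y=A\theta+E$, where $\theta\in\R^n$ and $A$ is a known linear map. Suppose that, given a random matrix $\Sigma$ in a compact set of positive definite matrices, $E\sim N(0,\Sigma)$. Put $S=A^T\Sigma^{-1}E$, and assume $\E\|\E[S\mid E]\|_2^2\le n\mathcal I$. Then for every estimator there is a pair $(\theta,\Sigma)$ under which $\|\hat\theta-\theta\|_2^2>n/(200\mathcal I)$ with probability at least $3/4$.
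\end{lem}

\begin{lem}[Hidden direction]\label{lem:hide}
Let $3\le n\le d$. Let $(y_i,y_i')$, $i\in[d]$, be i.i.d.\ nondegenerate centered Gaussian pairs with $\mathrm{Var}(y_i)=\sigma^2\le1$ and $\mathrm{Var}(y_i\mid y_i')=s$. Put $z=(y-\E[y\mid y'])/\sqrt s$. Let $\xi$ be uniform on the unit sphere of $\R^n$ and let $G\in\R^{n\times d}$ be standard Gaussian, with $\xi$, $G$ and $(y,y')$ independent. Put $N=\xi y^T+(I-\xi\xi^T)G$. Then for every fixed unit vector $v$,
\[
\E\big(\E[v^Tz\mid N,y']\big)^2\le\sigma^2+\frac{d-n+2}{d}\log\frac es .
\]
\end{lem}

\begin{lem}[Rank reduction]\label{lem:trunc}
Let $J_k$ and $\hat J_k$ be any positive definite matrices with $\cond(J_k^{-1/2}\hat J_kJ_k^{-1/2})\le9$. Let $\tB$ have rank at most $r$, and let $\hat\tB$ minimize $\|(\tilde\tB-\tB')\times\{\hat J_k^{1/2}\}\|_F$ over all $\tB'$ of rank at most $r$. Then
\[
\|(\hat\tB-\tB)\times\{J_k^{1/2}\}\|_F\lesssim\|(\tilde\tB-\tB)\times\{J_k^{1/2}\}\|_{(2r)}.
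\]
\end{lem}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Step 1: the prior.} Let $L=\lfloor\log_{16}\kappa\rfloor$. For $0\le l\le L$, define $s_l$ and $w_l>0$ by
\[
s_l=16^{\,l-L},\qquad w_l^2=2^{-l}\Big/\sum_{j=0}^L2^{-j}.
\]
Then $s_L=1$, $\sum_lw_l^2=1$, and
\begin{equation}\label{eq:weights}
\kappa/16\le1/s_0\le\kappa,\qquad w_l^2\sqrt{s_l}\ge2^{l-1}\sqrt{s_0}.
\end{equation}
Since $L+1\le\log(e\kappa)$, we have $p(L+1)\le d/4$. We can therefore choose orthonormal vectors $u_{l,a}\in\R^d$, for $0\le l\le L$ and $a\in[p]$, such that $\sum_lw_lu_{l,a}$ is column $a$ of $X_1$. Randomize this frame by a Haar orthogonal matrix that fixes $\Span(X_1)$ pointwise. Let $\Phi_1$ have eigenvalue $s_l$ on $u_{l,a}$ and eigenvalue $1$ on the orthogonal complement of the frame. Independently, construct a frame $(v_{l,b})$ and a matrix $\Phi_2$ from $X_2$ in the same way. Then $\cond(\Phi_k)\le\kappa$ and
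\begin{equation}\label{eq:h}
J_1=J_2=hI,\qquad h=\sum_lw_l^2/s_l\ge1/(2s_0).
\end{equation}

Fix $a,b\in[p]$, and write $u_l=u_{l,a}$ and $v_j=v_{j,b}$. Put
\[
S(u,v)=u^T\Omega_1E\Omega_2v,\qquad T_{l,j}=\frac{\E[S(u_l,v_j)\mid E]}{w_lw_j},
\]
where the conditional expectation averages over both frames. The score for the entry $B_{ab}$ is $S_{ab}=\sum_{l,j}w_lw_jS(u_l,v_j)$. Thus
\begin{equation}\label{eq:convex}
\E[S_{ab}\mid E]=\sum_{l,j}w_l^2w_j^2\,T_{l,j}
\end{equation}
is a convex combination of the $T_{l,j}$.

\emph{Step 2: moving one level.} We claim that, whenever the indices lie in $\{0,\dots,L\}$,
\begin{equation}\label{eq:move}
\|T_{l,j}-T_{l+1,j}\|_{L^2}\le\frac{8}{w_lw_j\sqrt{s_j}},\qquad
\|T_{l,j}-T_{l,j+1}\|_{L^2}\le\frac{8}{w_lw_j\sqrt{s_l}}.
\end{equation}
By symmetry it suffices to prove the first bound. The vectors
\[
\xi=\frac{w_l}{\sqrt3}\Big(\frac{u_l}{w_l}-\frac{u_{l+1}}{w_{l+1}}\Big),\qquad
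\zeta=\frac{w_lu_l+w_{l+1}u_{l+1}}{(w_l^2+w_{l+1}^2)^{1/2}}
\]
form an orthonormal basis of $\Span(u_l,u_{l+1})$, and
\[
T_{l,j}-T_{l+1,j}=\frac{\sqrt3}{w_lw_j}\,\E[S(\xi,v_j)\mid E].
\]

Let $\mathcal F$ be generated by the whole second frame, by $\zeta$, and by all vectors of the first frame other than $u_l$ and $u_{l+1}$. Let $\mathcal V$ be the orthogonal complement of $\zeta$ and those vectors of the first frame. Its dimension is $n=d-p(L+1)+1\ge3$. Every column of $X_1$ is orthogonal to $\mathcal V$, so the prior is invariant under orthogonal transformations of $\mathcal V$. Hence, given $\mathcal F$, the vector $\xi$ is uniform on the unit sphere of $\mathcal V$.

Given both frames, $\bar E=E\Omega_2^{1/2}$ has i.i.d.\ $N(0,\Phi_1)$ columns. Put $y=\bar E^T\xi$ and $y'=\bar E^T\zeta$. The pairs $(y_i,y_i')$ have a nonrandom covariance matrix with eigenvalues $s_l$ and $16s_l\le1$. In the notation of Lemma~\ref{lem:hide}, this gives $s_l\le s\le\sigma^2\le16s_l$. Let $N$ be the projection of $\bar E$ onto $\mathcal V$, written in an $\mathcal F$-measurable orthonormal basis. The matrix $\Phi_1$ is the identity on $\mathcal V\cap\xi^\perp$. So, given $\mathcal F$, the triple $(y,y',N)$ has the law in Lemma~\ref{lem:hide}. The rows of $\bar E$ along the other frame vectors are conditionally independent of this triple. These rows, together with $\mathcal F$, $N$ and $y'$, determine $E$.

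The plane spanned by $\xi$ and $\zeta$ is invariant under $\Phi_1$. Inverting the $2\times2$ covariance matrix gives $\bar E^T\Omega_1\xi=z/\sqrt s$, and hence $S(\xi,v_j)=v_j^Tz/\sqrt{s\,s_j}$. By Jensen's inequality and Lemma~\ref{lem:hide},
\[
\big\|\E[S(\xi,v_j)\mid E]\big\|_{L^2}^2
\le\frac1{s\,s_j}\Big(\sigma^2+\frac{p(L+1)+1}{d}\log\frac es\Big)
\le\frac1{s_j}\Big(16+\frac{2\kappa p\log^2(e\kappa)}d\Big)\le\frac{17}{s_j}.
\]
Since $\sqrt{3\cdot17}<8$, this proves~\eqref{eq:move}.

\emph{Step 3: chaining the moves.} For $l\le j$, the bounds~\eqref{eq:weights} and~\eqref{eq:move} give
\[
\|T_{l,j}-T_{j,j}\|_{L^2}\le\frac8{w_j\sqrt{s_j}}\sum_{i<j}\frac1{w_i}\lesssim\frac1{w_j^2\sqrt{s_j}}\lesssim\frac{2^{-j}}{\sqrt{s_0}}.
\]
The same bound holds for $T_{j,l}-T_{j,j}$. One row move and one column move give $\|T_{j,j}-T_{j+1,j+1}\|_{L^2}\lesssim2^{-j}/\sqrt{s_0}$. At the top level $S(u_L,v_L)$ is standard normal, so $\|T_{L,L}\|_{L^2}\le w_L^{-2}\lesssim2^{-L}/\sqrt{s_0}$. Summing the geometric series shows that $\|T_{l,j}\|_{L^2}\lesssim s_0^{-1/2}$ for all $l$ and $j$. By~\eqref{eq:convex},
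\[
\E\big(\E[S_{ab}\mid E]\big)^2\lesssim1/s_0\qquad\text{for all }a,b\in[p].
\]

\emph{Step 4: conclusion.} Restrict $B$ to matrices supported on the first $r$ columns. They have rank at most $r$ and form a linear space of dimension $pr$. Lemma~\ref{lem:vt} with $\mathcal I\asymp1/s_0$ gives a parameter in $\mathcal P(r,\kappa)$ under which $\|\hat B-B\|_F^2\gtrsim s_0pr$ with probability at least $3/4$. On this event, \eqref{eq:weights} and~\eqref{eq:h} give
\[
\Loss(\hat B)=h^2\|\hat B-B\|_F^2\gtrsim pr/s_0\gtrsim\kappa pr. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:upper}}
The algorithm is scale equivariant, so we may assume $I\preceq\Omega_k\preceq\kappa I$. We first choose $c_0$ small and then $C$ large. Then $m\asymp d/\kappa$, and $m$ is a large multiple of $p$. We apply~\eqref{eq:G1} and~\eqref{eq:G2} nine times, always with $t=p+5\le m$. The total failure probability is at most $18e^{-p-5}\le e^{-p}$.

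\emph{Step 1: the null spaces.} Since $X_2^TV_2=0$, we have $YV_2=EV_2=\Phi_1^{1/2}Z\Phi_2^{1/2}V_2$. By left orthogonal invariance of $Z$, the space $\Span(YV_2)^\perp$ is the image under $\Omega_1^{1/2}$ of a uniform $m$-dimensional subspace. We may therefore write
\[
P_1=\Omega_1^{1/2}GQ^{-1}G^T\Omega_1^{1/2},\qquad Q=G^T\Omega_1G,
\]
with $G\in\R^{d\times m}$ standard Gaussian. The matrix $G_0=G^T\Omega_1^{1/2}X_1J_1^{-1/2}$ is standard Gaussian of size $m\times p$. Let $\tau=\tr\Omega_1\ge d$. Then $\|\Omega_1\|_F^2\le\kappa\tau$ and $\kappa m\le c_0\tau$, so~\eqref{eq:G1} gives
\[
\tfrac\tau2I\preceq Q\preceq\tfrac{3\tau}2I,\qquad G^TG\preceq2dI,\qquad\tfrac m2I\preceq G_0^TG_0\preceq\tfrac{3m}2I.
\]
It follows that $J_1^{-1/2}\hat J_1J_1^{-1/2}=G_0^TQ^{-1}G_0$ has eigenvalues in $[m/(3\tau),\,3m/\tau]$. Its condition number is at most $9$, and the same holds on the second mode. Furthermore,
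\[
J_1^{-1/2}X_1^TP_1\Phi_1P_1X_1J_1^{-1/2}=G_0^TQ^{-1}G^TGQ^{-1}G_0\preceq\frac{12dm}{\tau^2}I.
\]
Thus $A=\hat J_1^{-1}X_1^TP_1$ satisfies
\begin{equation}\label{eq:row}
\|J_1^{1/2}A\Phi_1A^TJ_1^{1/2}\|\le108\,d/m\lesssim\kappa .
\end{equation}

\emph{Step 2: the omitted directions.} Let $H\in\mathbb O(d,m-p)$ complete $(X_2,V_2)$ to an orthonormal basis. For $e\sim N(0,\Phi_2)$, let $\Psi$ be the conditional covariance of $X_2^Te$ given $V_2^Te$. Put $M=\Omega_2X_2J_2^{-1/2}$, so that $\|M\|^2\le\kappa$. Block inversion and $H^T\Omega_2H\succeq I$ give
\[
\Psi^{-1}=J_2-X_2^T\Omega_2H(H^T\Omega_2H)^{-1}H^T\Omega_2X_2\succeq(1-\|H^TM\|^2)J_2 .
\]
The span of $H$ is uniform in $\Span(X_2)^\perp$. So we may take $H=G'(G'^TG')^{-1/2}$, where $G'$ has $m-p$ independent standard Gaussian columns in that space. By~\eqref{eq:G1}, $G'^TG'\succeq(d/4)I$ and $\|G'^TM\|^2\lesssim\kappa m$. Hence $\|H^TM\|^2\lesssim\kappa m/d\le c_0$. For small $c_0$ we obtain
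\begin{equation}\label{eq:col}
\Psi\preceq2J_2^{-1}.
\end{equation}

\emph{Step 3: the error.} Gaussian regression gives $EX_2=EV_2\Gamma+\Phi_1^{1/2}Z'\Psi^{1/2}$ for some matrix $\Gamma$, where $Z'$ is standard Gaussian and independent of $(V_2,EV_2)$. The matrix $A$ is a function of $EV_2$, and it satisfies $AX_1=I$ and $AEV_2=0$. Therefore
\[
\tilde B-B=A\Phi_1^{1/2}Z'\Psi^{1/2}.
\]
Given $(V_2,EV_2)$, the matrix $J_1^{1/2}(\tilde B-B)J_2^{1/2}$ has the law of
\[
(J_1^{1/2}A\Phi_1A^TJ_1^{1/2})^{1/2}\,Z''\,\Psi^{1/2}J_2^{1/2},
\]
with $Z''$ standard Gaussian of size $p\times p$. By~\eqref{eq:G2}, \eqref{eq:row} and~\eqref{eq:col}, its squared $(2r)$-norm is $\lesssim\kappa pr$. Lemma~\ref{lem:trunc} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:schur}}
We use the Hunt--Stein method with a triangular group, an idea that goes back to Kiefer (1957) and James and Stein (1961). Identify a $p\times p$ matrix $D$ with the $d\times d$ matrix $\mathrm{diag}(0,D)$. Let $\mathcal G$ be the group of pairs $g=(L_1,L_2)$ of invertible lower triangular matrices, acting by $g\cdot Y=L_1YL_2^T$. This action preserves rank and maps the embedded $p\times p$ matrices to themselves. If $\Phi_k=L_kL_k^T$, then $\Loss(\hat B)=\|g^{-1}\cdot(\hat B-B)\|_F^2$. Since $\Schur(B+g\cdot Z)=B+g\cdot\Schur(Z)$, the estimator $\Schur(Y)$ has the stated risk at every parameter.

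\emph{Step 1: averaging.} Let $\delta$ be an estimator with maximal risk $\rho<\infty$. Put $D(g)=g^{-1}\cdot\delta(g\cdot I_d)$. If $\delta$ is randomized, the laws below include its randomization. Fix a $p\times p$ matrix $B_0$ of rank at most one. Almost surely $B_0+Z=LU$, with $L$ unit lower triangular and $U$ invertible upper triangular. Equivalently, $B_0+Z=h\cdot I_d$ with $h=(L,U^T)$. The risk bound at $B=g\cdot B_0$ and $\Phi_k=L_kL_k^T$ becomes
\begin{equation}\label{eq:hs}
\E\,\ell(\|h\cdot D(gh)-B_0\|_F^2)\le\rho\qquad\text{for all }g\in\mathcal G.
\end{equation}

The group $\mathcal G$ is solvable, hence amenable. So there are probability measures $\mu_n$ on $\mathcal G$ such that, for each fixed $h$, the total variation distance between $\mu_n$ and its right translate by $h$ tends to zero (Bondar and Milnes, 1981). Along a subsequence, the law of $D(g)$ under $\mu_n$ converges vaguely to a measure $\nu$ of mass $|\nu|\le1$. For each fixed $h$, the law of $D(gh)$ has the same limit.

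For $M>0$, the function $x\mapsto(M-\ell(\|x\|_F^2))_+$ is continuous with compact support. Integrating~\eqref{eq:hs} against $\mu_n$ and using dominated convergence gives
\[
M(1-|\nu|)+\E\int\min\{M,\ \ell(\|h\cdot D-B_0\|_F^2)\}\,\nu(dD)\le\rho .
\]
Letting $M\to\infty$ shows that $|\nu|=1$ and that, for every $B_0$ of rank at most one,
\begin{equation}\label{eq:nu}
\E\int\ell(\|LDU-B_0\|_F^2)\,\nu(dD)\le\rho .
\end{equation}

\emph{Step 2: identifying $\nu$.} For an invertible diagonal matrix $T$, the element $t=(T,T^{-1})$ fixes $I_d$, so $D(gt)=T^{-1}D(g)T$. Thus $\nu$ is invariant under $D\mapsto T^{-1}DT$. Each off-diagonal entry of $D$ then has a scale-invariant law, and so it vanishes almost surely.

Take $B_0=\lambda e_je_j^T$ for a feature coordinate $j$. For $i<j$, the entries $L_{ji}$ and $U_{ij}$ do not depend on $\lambda$, and neither does $U_{jj}-\lambda$. Hence the $(j,j)$ entry of $LDU-B_0$ equals $(D_{jj}-1)\lambda$ plus a term free of $\lambda$. Let $\lambda\to\infty$ in~\eqref{eq:nu}. Since $\ell$ is unbounded, Fatou's lemma forces $D_{jj}=1$ almost surely. So $\nu$ is the point mass at $I_p$. For $B_0=0$ we have $L\,\mathrm{diag}(0,I_p)\,U=\Schur(Z)$, and~\eqref{eq:nu} gives the lower bound.

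\emph{Step 3: the size of the risk.} The case $p=d$ is immediate, so let $q=d-p\ge1$. Let $\gamma\in\R^q$ be an independent standard Gaussian vector. Given $Z_{00}$, both $\|\Schur(Z)\|_F^2$ and $p^2(1+\|Z_{00}^{-1}\gamma\|_2^2)$ are nonnegative Gaussian polynomials of degree at most four, with mean $p^2(1+\|Z_{00}^{-1}\|_F^2)$. By hypercontractivity, any such polynomial $f$ satisfies $\E f^{1/4}\asymp(\E f)^{1/4}$. Finally, $\|Z_{00}^{-1}\gamma\|_2^2$ is distributed as a ratio $\chi_q^2/\chi_1^2$ of independent variables. This ratio has infinite mean, and its moment of order $1/4$ is $\asymp q^{1/4}$. \qed

\subsection{Proofs of Proposition~\ref{prop:bench} and Theorem~\ref{thm:tensor}}
\begin{proof}[Proof of Proposition~\ref{prop:bench}]
(a) The statistic $\tY\times\{J_k^{-1/2}X_k^T\Omega_k\}$ is sufficient, and it equals $\tB\times\{J_k^{1/2}\}$ plus standard Gaussian noise. Lemma~\ref{lem:trunc} and~\eqref{eq:G2} give the upper bound. For the lower bound, apply Lemma~\ref{lem:vt} with $\mathcal I=1$ to two linear spaces of tensors of rank at most $r$. The tensors supported on $[r]^K$ form a space of dimension $r^K$. The tensors $\sum_{j\le r}b_j\otimes e_j\otimes\cdots\otimes e_j$ with $b_j\in\R^p$ form a space of dimension $pr$.

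(b) Scale so that $\kappa^{-1}I\preceq\Phi_k\preceq I$. The tensor $\tY\times\{X_k^T\}$ equals $\tB$ plus noise with covariance factors $X_k^T\Phi_kX_k\preceq I$. Least squares is its best rank-$r$ approximation. By Lemma~\ref{lem:trunc} and~\eqref{eq:G2}, its squared Frobenius error is $\lesssim r^K+pr$. Since $J_k\preceq\kappa I$, the upper bound follows.

For the lower bound, use $2p\le d$ to write the columns of $X_k$ as $(a_i+b_i)/\sqrt2$, with all $a_i$ and $b_i$ orthonormal. Give $\Phi_k$ eigenvalue $1/\kappa$ on the $a_i$ and $1$ elsewhere. The projected noise is then white with variance at least $2^{-K}$, and $J_k\succeq(\kappa/2)I$. The lower bound in (a) now applies.
\end{proof}

We need one fact about the covariance MLE. Sharper and more general error bounds are given by Franks et al.\ (2021) and He and Cheng (2026). Section~\ref{sec:aux} contains a short proof of the form we use.

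\begin{lem}[Covariance MLE]\label{lem:mle}
Let $K\ge3$, and let $\tZ\in\R^{q\times\cdots\times q}$ be standard Gaussian with $q\ge q_0(K)$. With probability at least $1-Ce^{-2q}$, the Kronecker MLE of its precision matrix is unique and proportional to $T_1\otimes\cdots\otimes T_K$, where $\|T_k-I\|\le1/2$ for all $k$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Let $q=d-p\ge p$ and $n=q^{K-1}$. Write $\Phi_k=L_kL_k^T$ with
\[
L_k=\begin{pmatrix}A_k&0\\\Gamma_kA_k&C_k\end{pmatrix},\qquad\text{so that } J_k^{-1}=C_kC_k^T .
\]
Represent the noise as $\tZ\times\{L_k\}$. Then $\tY_\emptyset=\tZ_\emptyset\times\{A_k\}$. By equivariance of the MLE, $A_k^T\hat\Omega_kA_k$ is proportional to the matrix $T_k$ that Lemma~\ref{lem:mle} gives for $\tZ_\emptyset$. The scalar factors do not affect the output, so we set them to one.

Put $T=\bigotimes_{j\ne k}T_j$, $Z_k=\Unfold_k(\tZ_\emptyset)$ and $G_k=\Unfold_k(\tZ_{\{k\}})$. Substitution gives
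\begin{align*}
D_k:=C_k^{-1}(\hat\Gamma_k-\Gamma_k)A_k&=G_kTZ_k^T(Z_kTZ_k^T)^{-1},\\
C_k^{-1}\hat J_k^{-1}C_k^{-T}&=G_kT^{1/2}(I-\Pi)T^{1/2}G_k^T,
\end{align*}
where $\Pi$ is the projector onto $\Span(T^{1/2}Z_k^T)$. The matrix $G_k$ is independent of $(Z_k,T)$.

Apply~\eqref{eq:G1} with $t=2q$. The eigenvalues of $Z_kZ_k^T$ are of order $n$, so $TZ_k^T(Z_kTZ_k^T)^{-1}$ has rank $q$ and norm $\lesssim n^{-1/2}$. Hence $\|D_k\|^2\lesssim q/n\le1/q$. The matrix $T^{1/2}(I-\Pi)T^{1/2}$ has bounded norm and trace of order $n$. Hence $\cond(C_k^{-1}\hat J_k^{-1}C_k^{-T})\le3$, as Lemma~\ref{lem:trunc} requires.

Since $[-\hat\Gamma_k,I]L_k=C_k[-D_k,I]$, we have
\[
(\tilde\tB-\tB)\times\{C_k^{-1}\}=\tZ_{[K]}+\sum_{S\ne[K]}\tZ_S\times_{k\notin S}(-D_k).
\]
Apply~\eqref{eq:G2} with $t=p+2$ to the first term and with $t=2q$ to the others. Each of the other terms contains at least one factor $D_k$. So the squared $(2r)$-norm of the whole expression is
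\[
\lesssim r^K+pr+q^{-1}(r^K+qr)\lesssim r^K+pr .
\]
The matrices $C_k^{-1}$ and $J_k^{1/2}$ differ by an orthogonal left factor, so Lemma~\ref{lem:trunc} gives the bound on the loss. The failure probability is at most $2e^{-p-2}+Ce^{-2q}\le e^{-p}$ for large $d$. The matching lower bound is Proposition~\ref{prop:bench}(a).
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}
\begin{proof}[Proof of Lemma~\ref{lem:vt}]
Draw $\theta\sim N(0,\tau^2I)$ independently of $(\Sigma,E)$, and condition on any randomization of the estimator. Let $\psi(x)=x/(\|x\|_2^2+t)^{1/2}$. Given $(Y,\Sigma)$, the vector $\theta$ is Gaussian, and its log-density has gradient $S-\theta/\tau^2$. Integration by parts gives
\[
\E(\operatorname{div}\psi)(\hat\theta-\theta)=\E\langle\psi(\hat\theta-\theta),\ S-\theta/\tau^2\rangle\le\sqrt{n\mathcal I}+\sqrt n/\tau .
\]
The inequality holds because $\psi(\hat\theta-\theta)$ is a function of $(\theta,E)$ of norm at most one, so $S$ may be replaced by $\E[S\mid E]$. Also $\operatorname{div}\psi(x)\ge nt(\|x\|_2^2+t)^{-3/2}$. Therefore
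\[
\P\{\|\hat\theta-\theta\|_2^2\le t\}\le\sqrt{8t/n}\,(\sqrt{\mathcal I}+1/\tau).
\]
For $t=n/(200\mathcal I)$ and large $\tau$, the right side is at most $1/4$. The same bound then holds for some fixed $(\theta,\Sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let subscript $A$ denote the first $n-2$ column indices. Let $U$ collect the remaining $k=d-n+2$ columns of $N$ and the corresponding entries of $y'$.

\emph{The first $n-2$ columns.} Given $y_A$, the law of $N_A$ is left orthogonally invariant. So $W=N_A^TN_A$ is sufficient for $y_A$. We have $W=y_Ay_A^T+W_0$, where $W_0$ is independent of $y_A$ and is Wishart of size $n-2$ with $n-1$ degrees of freedom. For these parameters the determinant in the Wishart density has exponent zero. The density of $W_0$ is thus proportional to $e^{-\tr(W_0)/2}$ on the positive definite cone. Translation by $y_Ay_A^T$ maps the cone into itself. On its support, the translated law has likelihood ratio $e^{\|y_A\|_2^2/2}$ with respect to the law of $W_0$. Mutual information is at most the average divergence from any fixed reference law, so
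\begin{equation}\label{eq:mi1}
\MI(y_A;N_A)=\MI(y_A;W)\le\E\|y_A\|_2^2/2\le d\sigma^2/2.
\end{equation}

\emph{The remaining columns.} Given $\xi$, the pairs $(N_i,y_i')$ are i.i.d. The divergence of each from $N(0,I_n)\otimes\mathrm{Law}(y_i')$ is $(\sigma^2-1-\log s)/2$. Since $\sigma^2\le1$,
\begin{equation}\label{eq:mi2}
\MI(\xi;U)\le(k/2)\log(1/s).
\end{equation}

\emph{Combining the two.} Given $y_A$, the vector $y_A'$ is independent of $(N_A,U)$. Also $y_A=N_A^T\xi$, and $U$ is independent of $N_A$ given $\xi$. The chain rule therefore gives
\begin{align*}
\MI(y_A;N\mid y')&\le\MI(y_A;N_A,U\mid y_A')\le\MI(y_A;N_A,U)\\
&\le\MI(y_A;N_A)+\MI(\xi;U\mid N_A)\le\MI(y_A;N_A)+\MI(\xi;U).
\end{align*}
Given $y'$, the vector $z_A$ is standard Gaussian and is an invertible function of $y_A$. By the Donsker--Varadhan inequality, a law with mean $\mu$ has divergence at least $\|\mu\|_2^2/2$ from the standard Gaussian. Together with~\eqref{eq:mi1} and~\eqref{eq:mi2}, this gives
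\[
\E\|\E[z_A\mid N,y']\|_2^2\le2\MI(y_A;N\mid y')\le d\sigma^2+k\log(1/s).
\]
The other $k$ coordinates of $z$ contribute at most $k$. Finally, the joint law of $(z^T,y'^T,N)$ is invariant under right multiplication by a common orthogonal matrix. So the second moment matrix of $\E[z\mid N,y']$ is a multiple of the identity. Dividing its trace by $d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Put $\Delta=(\hat\tB-\tB)\times\{\hat J_k^{1/2}\}$ and $\tT=(\tilde\tB-\tB)\times\{\hat J_k^{1/2}\}$. Optimality gives $\|\tT-\Delta\|_F\le\|\tT\|_F$. Since $\Delta$ has rank at most $2r$,
\[
\|\Delta\|_F^2\le2\langle\tT,\Delta\rangle\le2\|\tT\|_{(2r)}\|\Delta\|_F .
\]
Replacing $\hat J_k$ by $J_k$ on both sides costs a factor of at most $3^K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
Let $n=q^{K-1}$, $\varepsilon=q^{-1/3}$ and $Z_k=\Unfold_k(\tZ)$. For a constant $R$ to be chosen, let $\mathcal H$ be the set of traceless symmetric matrices $H$ with $\|H\|_F\le R$ and $\|H\|\le\varepsilon$. For $H_1,\dots,H_K\in\mathcal H$, put
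\[
M_k=n^{-1}Z_k\Big(\bigotimes_{j\ne k}(I+H_j)\Big)Z_k^T .
\]
We expand $M_k-I$ in the $H_j$. The following bounds hold uniformly over $\mathcal H$, with probability at least $1-Ce^{-2q}$.

By~\eqref{eq:G1}, the constant term has operator norm at most $C_0q^{-1/2}$, and so Frobenius norm at most $C_0$. Here $C_0$ does not depend on $R$. Each term of degree at least two has operator norm at most $2\varepsilon^2$, and Frobenius norm at most $2\varepsilon^2\sqrt q=o(1)$.

Consider a linear term $\Lambda(H)$ and a symmetric $H'$ with $\|H'\|_F\le1$. Then $n\langle H',\Lambda(H)\rangle$ is a Gaussian quadratic form with matrix $H'\otimes H\otimes I$. This matrix has trace zero, Frobenius norm at most $Rq^{(K-2)/2}$ and operator norm at most $\varepsilon$. The ranges of $H$ and $H'$ are unit balls of norms, and each has a $1/4$-net of size at most $9^{q^2}$ in its own norm. The Hanson--Wright inequality and a union bound give
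\[
\sup_{H\in\mathcal H}\|\Lambda(H)\|_F\lesssim Rq^{1-K/2}+\varepsilon q^{3-K}.
\]
This is $o(1)$ for $K=3$ and $o(\varepsilon)$ for $K\ge4$. For $K=3$ we bound the operator norm separately. Let $Z_u$ be the $q\times q$ contraction of $\tZ$ with a unit vector $u$ on mode $k$. By~\eqref{eq:G2}, $\sup_u\|Z_u\|^2\lesssim q$. Hence
\[
|u^T\Lambda(H)u|\le n^{-1}R\sqrt q\,\|Z_u\|^2\lesssim Rq^{-1/2}=o(\varepsilon).
\]

Thus $\|M_k-I\|=o(\varepsilon)$ and $\|M_k-I\|_F\le C_0+o(1)$. Take $R=2C_0$. For large $q$, the continuous map $(H_k)\mapsto(qM_k^{-1}/\tr(M_k^{-1})-I)$ sends $\mathcal H^K$ into itself. By Brouwer's theorem it has a fixed point. At this point $T_k=I+H_k$ satisfies $M_k=cT_k^{-1}$, where $c=\tr(T_kM_k)/q$ does not depend on $k$. These are the likelihood equations for the precision matrix $c^{-1}T_1\otimes\cdots\otimes T_K$.

The negative log-likelihood is geodesically convex (Wiesel, 2012), so this matrix is an MLE. For one sample in this format, Derksen et al.\ (2022, Theorem 1.1) show that the MLE is almost surely unique if $q^K>q^2$ and $q^K\ge K(q^2-1)$. Both conditions hold for large $q$.
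\end{proof}

\section{Discussion and future work}\label{sec:disc}
We have quantified the gain from modeling Kronecker dependence in supervised decomposition of a balanced Gaussian tensor. For a large matrix, the worst-case inefficiency falls from $\kappa^2$ to $\kappa$ and no further. For a large tensor of order at least three with $p\le d/2$, it falls to a constant.

Several questions remain open. The lower bound needs $d\gtrsim\kappa p\log^2(e\kappa)$, while the upper bound needs only $d\gtrsim\kappa p$. We have not determined the matrix rate at finite $\kappa$ when $p$ is much larger than $d/\kappa$, nor the rate for unequal dimensions. Algorithm~\ref{alg:mat} takes $\kappa$ as input, and a data-driven choice of $m$ would be useful. The last step of Algorithm~\ref{alg:ten} is a nonconvex problem, so Theorem~\ref{thm:tensor} is a statistical guarantee only. Finally, our proofs rely on Gaussian noise, and correlated binary or count data will need different arguments.

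\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Allen, G.\ I.\ and Tibshirani, R.\ (2012). Inference with transposable data: modelling the effects of row and column correlations. \emph{J.\ R.\ Stat.\ Soc.\ B} 74.

Bloomfield, P.\ and Watson, G.\ S.\ (1975). The inefficiency of least squares. \emph{Biometrika} 62.

Bondar, J.\ V.\ and Milnes, P.\ (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 57.

Derksen, H., Makam, V.\ and Walter, M.\ (2022). Maximum likelihood estimation for tensor normal models via castling transforms. \emph{Forum Math.\ Sigma} 10. arXiv:2011.03849.

Efron, B.\ (2009). Are a set of microarrays independent of each other? \emph{Ann.\ Appl.\ Stat.} 3.

Franks, C., Oliveira, R., Ramachandran, A.\ and Walter, M.\ (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

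Gavish, M., Leeb, W.\ and Romanov, E.\ (2022). Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices. arXiv:2211.00986.

Gill, R.\ D.\ and Levit, B.\ Y.\ (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Han, R., Willett, R.\ and Zhang, A.\ R.\ (2022). An optimal statistical and computational framework for generalized tensor estimation. \emph{Ann.\ Statist.} 50.

He, H.\ and Cheng, G.\ (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Hornstein, M., Fan, R., Shedden, K.\ and Zhou, S.\ (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. \emph{J.\ Amer.\ Statist.\ Assoc.} 114. arXiv:1611.04208.

Hu, J., Lee, C.\ and Wang, M.\ (2019). Supervised tensor decomposition with features on multiple modes. arXiv:1910.09499.

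James, W.\ and Stein, C.\ (1961). Estimation with quadratic loss. \emph{Proc.\ Fourth Berkeley Symp.} 1.

Khatri, C.\ G.\ (1966). A note on a MANOVA model applied to problems in growth curve. \emph{Ann.\ Inst.\ Statist.\ Math.} 18.

Kiefer, J.\ (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann.\ Math.\ Statist.} 28.

Li, L.\ and Zhang, X.\ (2017). Parsimonious tensor response regression. \emph{J.\ Amer.\ Statist.\ Assoc.} 112.

Perry, A., Wein, A.\ S., Bandeira, A.\ S.\ and Moitra, A.\ (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann.\ Statist.} 46.

Potthoff, R.\ F.\ and Roy, S.\ N.\ (1964). A generalized multivariate analysis of variance model useful especially for growth curve problems. \emph{Biometrika} 51.

Rao, C.\ R.\ (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. \emph{Proc.\ Fifth Berkeley Symp.} 1.

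Rudelson, M.\ and Vershynin, R.\ (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron.\ Commun.\ Probab.} 18.

Wiesel, A.\ (2012). Geodesic convexity and covariance estimation. \emph{IEEE Trans.\ Signal Process.} 60.

Zhang, Y.\ and Mondelli, M.\ (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.

Zhou, S.\ (2014). Gemini: graph estimation with matrix variate normal instances. \emph{Ann.\ Statist.} 42.
\par}
\end{document}
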